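# A Kalman Theorem for Nonlinear World Models under Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model needs a latent state because a single frame does not reveal the state of the environment. Identifiability guarantees for joint-embedding predictive architectures (JEPAs) nevertheless assume that it does. We remove this assumption for controlled diffusions with an unknown nonlinear drift, observed at slightly irregular times through an unknown noisy sensor. For every world that is controllable and observable, in a sense that reduces to Kalman's for linear systems, we determine all controllable models that fit the data. The drift and the sensor are always identified up to a common affine map. The only further freedom is one symmetric matrix, which alters the noise along hidden directions that enter the dynamics linearly. The belief over the state is identified up to this matrix and exact periods of the world. The results apply to the global minimizers of a decoder-free predictive log loss with a Gaussian embedding constraint. They need no spectral gap or genericity, and they cover worlds of any dimension with one scalar action and one bit per frame.

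## 1 Introduction

World models predict the consequences of actions in a learned state space, and JEPAs learn such models without reconstructing observations (LeCun 2022; Maes et al. 2026). The identifiability question is whether optimal prediction forces the learned state and dynamics to be those of the environment.

Zhang et al. (2026) give a positive answer for linear Gaussian dynamics, an invertible observation map and a spectral separation condition. They leave nonlinear and partially observed dynamics open. Other work allows nonlinear dynamics, but still requires the observations to preserve the state (Liu, Huang, and Shi 2026; Mikulasch and Zenke 2026b; Tolle et al. 2026). This requirement fails even for a filmed pendulum, since a frame shows the angle and not the velocity.

Dropping it changes the problem. With invertible observations, two models of the same data are related by a change of coordinates, and one only has to show that this map is simple. With process noise and a lossy sensor, even the whole history leaves the state uncertain, so no map between the two state spaces is available at the outset. For deterministic systems, the theorems of Kalman (1963) and Sussmann (1977) construct one. For stochastic systems their conclusion is false, already in the linear case (Anderson 1969). A stochastic theorem must therefore say exactly what fails.

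This paper proves such a theorem for nonlinear drifts and unknown nonlinear sensors. Its contributions are the following.

- We show that controllability and observability identify the state dimension, the controlled drift and the sensor. The learner may have the true dimension, or be controllable and of any dimension (Theorem 1).
- We show that the learner's belief is the true belief up to a fixed Gaussian factor. In a world without periods, the true posterior mean is an affine function of the learned one (Theorem 2).
- We prove that the remaining ambiguity occurs, which completes the classification. The noise is identified if and only if no hidden direction enters the dynamics linearly (Theorem 3 and Corollary 1).

## 2 Related Work

**Identifiability of latent prediction.** Klindt, LeCun, and Balestriero (2026) prove orthogonal identifiability for LeJEPA in Gaussian worlds, and Zhang et al. (2026) add actions. Nonlinear dynamics are identified under injective observation maps by Hasan et al. (2020), González Laiz, Schmidt, and Schneider (2024), Mikulasch and Zenke (2026a), Liu, Huang, and Shi (2026), and Tolle et al. (2026). Mikulasch and Zenke (2026b) allow nuisance variables, provided that frames lose no predictive information about the state. Chen et al. (2024) allow lossy frames, provided that a finite window determines the state. We assume neither. Our objective follows the likelihood-based ones in this literature and the reading of a probabilistic JEPA as a hidden Markov model (Huang 2026).

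**Realization theory.** Minimal deterministic realizations are unique (Kalman 1963; Sussmann 1977), and delay embeddings reconstruct generic deterministic systems (Takens 1981). Minimal linear stochastic realizations form a family indexed by a symmetric matrix (Anderson 1969; Lindquist and Picci 2015). Our results show that, in the class studied here, this classical freedom is the only one for nonlinear systems as well.

**Operator methods.** Studying a hidden diffusion through commutators of its generator and its sensor is the idea behind the estimation algebra (Brockett 1981; Hazewinkel, Marcus, and Sussmann 1983). We also borrow three other ideas: generating new motions from limits of large controls (Jurdjevic and Kupka 1985), recognizing functions among differential operators by vanishing iterated commutators (Grabowski and Poncin 2004), and removing aliasing by irregular sampling (Shapiro and Silverman 1960).

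## 3 Method

### 3.1 Problem Formulation

**World and behavior distribution.** A *model* $M=(f,\Sigma,K,\mu)$ of dimension $d$ generates frames by

$$dz_t=f(z_t,a_t)\,dt+\Sigma^{1/2}dW_t,\qquad z_0\sim\mu,\qquad x_j\sim K(\cdot\mid z_{t_j}).$$

Here $t_0=0$ and $t_j=t_{j-1}+\delta_j$, and an action $a_j\in\mathbb R^m$ is held during the $j$th gap. Frames lie in a standard Borel space $\mathcal X$ and are conditionally independent given the latent path. We write $Df$ for the Jacobian in $z$, and $C_b^\infty$ for the smooth functions that are bounded together with each derivative.

**Assumption 1 (Regularity).** Every model, true or learned, satisfies the following.

1. $f$ is Lipschitz in $(z,a)$ and smooth in $z$. Each $z$-derivative of positive order is bounded on $\mathbb R^d\times\mathbb R^m$.
2. $\Sigma$ is positive definite, and $\mu$ is sub-Gaussian: $\int e^{\varepsilon|z|^2}d\mu<\infty$ for some $\varepsilon>0$.
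3. For every bounded Borel $\varphi$, the function $k_\varphi(z)=\int\varphi(x)K(dx\mid z)$ is in $C_b^\infty$.

Any SiLU or tanh multilayer perceptron is an admissible drift. A frame may be any measurable function of independent nuisance and of $g(z)$ plus Gaussian pixel noise, where $g$ has bounded derivatives of each positive order. This includes projections, quantization and thresholding to one bit.

**Assumption 2 (Conditional excitation).** The behavior policy $\pi$ draws $(a_j,\delta_j)$ given the observed past, with a positive density on $\mathbb R^m\times I$. Here $I\subset(0,\infty)$ is a nonempty open interval, however short. The episode length $n$ is independent, has finite mean, and takes every value with positive probability.

Let $P_\pi$ be the law of an episode. Two models are *equivalent* if they give the same law of frames for every finite sequence of actions and of gaps in $I$.

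**Learner.** Let $\nu(E)=\mathbb E\sum_{j=0}^n1_E(x_j)/\mathbb E(n+1)$ be the marginal law of a frame. An encoder is a measurable $h:\mathcal X\to\mathbb R^p$ that maps $\nu$ to $\gamma=\mathcal N(0,I_p)$, which is the LeJEPA constraint. The predictor is a model of dimension $\hat d$ whose outputs are the embeddings $y_j=h(x_j)$, with sensor $\hat\kappa(y\mid\hat z)\gamma(dy)$. Writing $q$ for its predictive density, the objective is

$$\mathcal L=-\mathbb E_{P_\pi}\sum_{j=0}^n\log q(y_j\mid y_{<j},a_{\le j},\delta_{\le j}).$$

The learner never generates frames. For the analysis we associate with it a model $\hat M$ on $\mathcal X$, with the predictor's dynamics and the sensor

$$\hat K(dx\mid\hat z)=\hat\kappa(h(x)\mid\hat z)\,\nu(dx).$$

Let $\hat P_\pi$ be its episode law, and let $P_0$ be the episode law when frames are drawn independently from $\nu$.

**Assumption 3 (Well-posed objective).** The law $\nu$ has no atoms, and $\mathrm{KL}(P_\pi\|P_0)<\infty$.

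Discrete frames can be padded with independent noise to remove atoms.

**Proposition 1 (Optimal learners).** *Under Assumptions 1–3, $\mathcal L=\mathcal L^\star+\mathrm{KL}(P_\pi\|\hat P_\pi)$ for a constant $\mathcal L^\star$. A learner attains $\mathcal L^\star$ if and only if $\hat M$ is equivalent to $M$. Some learner with the true dynamics attains it.*

### 3.2 Identifiability of Dynamics and Sensor

**Controllability.** A subspace $V\subset\mathbb R^d$ is *asymptotically invariant* if

$$\operatorname{dist}\big(f(Rv,Ra),V\big)=o(R)\quad\text{as }R\to\infty,\qquad\text{for all }v\in V,\ a\in\mathbb R^m.$$

A model is *controllable* if no proper subspace is asymptotically invariant. For $f=Az+Ba+o(|z|+|a|)$, this is Kalman's rank condition on $(A,B)$.

**Observability.** A subspace $N$ is *invisible* if $K$ is constant along $N$ and $Df(z,a)N\subset N$ for all $(z,a)$. A model is *observable* if no nonzero subspace is invisible. For linear dynamics and $x=Cz+\text{noise}$, this is Kalman's rank condition on $(A,C)$.

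A sum of invisible subspaces is invisible, so there is a largest one, $N$. The state modulo $N$ evolves autonomously and generates the same frames. This *reduced model* is observable, and it inherits controllability. Assuming observability thus only discards coordinates that never affect the data.

**Hidden linear directions and periods.** Define

$$S=\{v:\ K\text{ is constant along }v,\text{ and }Df(z,a)v\text{ does not depend on }(z,a)\},$$

$$\Pi=\{\lambda:\ K(\cdot\mid z+\lambda)=K(\cdot\mid z)\text{ and }f(z+\lambda,a)=f(z,a)\text{ for all }z,a\}.$$

For $v\in S$ write $Av=Df\,v$. In an observable model the group $\Pi$ is discrete. It records, for example, that an angle is defined modulo $2\pi$. For a subgroup $G\subset\mathbb R^d$, put $G^*=\{\eta:\eta\cdot\lambda\in2\pi\mathbb Z\text{ for all }\lambda\in G\}$.

**Theorem 1 (Identifiability under partial observation).** *Let $M$ be controllable and observable, and let $\hat M$ be equivalent to $M$. Then $\hat d\ge d$. If $\hat d=d$, or if $\hat M$ is controllable, there are an affine surjection $\Phi(\hat z)=T\hat z+c$ and a symmetric matrix $Q$ with range in $S$ such that, for all $\hat z$ and $a$,*

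$$T\hat f(\hat z,a)=f(\Phi(\hat z),a),\qquad \hat K(\cdot\mid\hat z)=K(\cdot\mid\Phi(\hat z)),\tag{1}$$

$$T\hat\Sigma T^\top=\Sigma-AQ-(AQ)^\top,\tag{2}$$

$$\mathbb E\,e^{i\eta\cdot\Phi(\hat z_0)}=e^{-\eta^\top Q\eta/2}\;\mathbb E\,e^{i\eta\cdot z_0}\qquad(\eta\in\Pi^*).\tag{3}$$

By Proposition 1, this describes every global minimizer of $\mathcal L$ over predictors of dimension $d$, and every global minimizer over controllable predictors of all dimensions. Equation (1) includes the equations of motion of coordinates that no frame shows.

**Proof sketch.** We pair each operator of the world with the corresponding operator of the learner. Limits of large actions produce paired translations, which align the two state spaces. Subtracting the noise term from the generator then isolates the drift. Starting from the sensor, commutators with the drift reach every coordinate, by observability. A true coordinate need not be paired with a function of the learner's state. We show that it is always paired with a coordinate plus a constant directional derivative, and these derivatives form the matrix $Q$. Appendix B gives the proof.

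### 3.3 Identifiability of the Belief

No encoder can output a hidden state. The representation to identify is the posterior over that state, which the predictor computes from the embeddings.

**Theorem 2 (Belief identifiability).** *With $\Phi$ and $Q$ as in Theorem 1, for every sequence of actions and gaps and almost every $x_{0:n}$,*

$$\mathbb E\big[e^{i\eta\cdot\Phi(\hat z_{t_n})}\mid x_{0:n}\big]=e^{-\eta^\top Q\eta/2}\;\mathbb E\big[e^{i\eta\cdot z_{t_n}}\mid x_{0:n}\big]\qquad(\eta\in\Pi^*).\tag{4}$$

If $S=\{0\}$, the two posteriors coincide on $\mathbb R^d/\Pi$. If $\Pi=\{0\}$, then whatever $S$ is, their means coincide, their covariances differ by the constant $Q$, and all higher cumulants coincide. In that case the expected squared distance to a goal differs by $\operatorname{tr}Q$ for every action sequence, so both models rank plans identically.

**Proof sketch.** We exponentiate the paired coordinates and apply them after an arbitrary history. See Appendix B.

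### 3.4 The Exact Remaining Ambiguity

**Theorem 3 (Converse).** *If (1)–(3) hold for an affine surjection $\Phi$ and a symmetric $Q$ with range in $S$, then $\hat M$ is equivalent to $M$.*

**Proof sketch.** Gaussian smoothing along $S$ commutes with the sensor and changes the generator only through its noise covariance. Appendix C gives the proof, including the case of indefinite $Q$.

**Corollary 1 (Complete identifiability).** *Let $M$ be controllable and observable. Every equivalent model of dimension $d$ is an affine copy of $M$, with initial laws compared modulo $\Pi$, if and only if $S=\{0\}$.*

Nonlinearity thus helps identification, since it is the hidden linear directions that leave the noise undetermined.

## 4 Examples

### 4.1 One Action and One Bit

Consider the drift

$$f_i=z_{i+1}+g_i(z_1,\dots,z_i)\quad(i<d),\qquad f_d=a+g_d(z),$$

with any nonconstant sensor that depends only on $z_1$. An asymptotically invariant subspace contains $e_d$, then $e_{d-1}$, and so on. On an invisible subspace $v_1$ vanishes, then $v_2$, and so on. Theorem 1 therefore applies to every such world that satisfies Assumption 1. One scalar action and one bit per frame determine the dimension and the whole drift, and the learner need not know the triangular form.

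### 4.2 A Filmed Pendulum

Take $f(\theta,v,a)=(v,\,-\sin\theta-F(v)+a)$ and any nonconstant sensor of $\theta$. If the friction $F$ is not affine, then $S=\{0\}$ and the whole model is identified. If $F(v)=\beta v$, then $S$ is the velocity axis. The drift and sensor are still identified, while the noise covariance can move along the line

$$\Sigma-s\begin{pmatrix}0&1\\1&-2\beta\end{pmatrix}.$$

### 4.3 The Hypotheses Cannot Be Dropped

**Irregular gaps.** On $\mathbb C$, let $dz=(\lambda z+ba)\,dt+dW$ with $\lambda=-1+i\omega$, $\omega>0$ and $b\ne0$. At a fixed gap $\delta$, the parameters $\hat\lambda=\lambda+2\pi i/\delta$ and $\hat b=b\hat\lambda/\lambda$ give the same transitions. The two drifts are not affinely conjugate.

**Controllability of the world.** In the same system take $b=0$, and let the frame be a bit with mean $e^{-|z|^2}$. The model is observable, but the law of the frames does not depend on $\omega$.

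**Controllability of a wide learner.** Let the world be $dz=a\,dt+dW$ with a nonconstant sensor. Consider the model

$$dz=(a-u)\,dt+dW_1,\qquad du=-u\,dt+dW_1+dW_2,$$

with the same sensor of $z$ and an independent $u_0\sim\mathcal N(0,1)$. Put $V_t=W_1(t)-\int_0^tu_s\,ds$. Itô's formula gives $\mathbb Eu_t^2=1$ and $\mathbb E[u_tV_s]=0$ for $s\le t$, so $V$ is a Brownian motion. This uncontrollable model is equivalent to the world and violates (1).

## 5 Conclusion

For controllable nonlinear worlds with additive Gaussian noise, optimal prediction identifies the dynamics of all coordinates that affect the data. The only ambiguity beyond coordinates and periods is the one known from linear stochastic realization.

These are population results and give no rates. They use unbounded actions, irregular gaps and a constant noise covariance. They concern a log loss with a latent-variable predictor, and they identify that predictor and its belief, not the per-frame encoder. Finite-sample bounds, state-dependent noise and the squared loss under partial observation are not treated.

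## References

- Anderson, B. D. O. 1969. The inverse problem of stationary covariance generation. *J. Stat. Phys.* 1.
- Brockett, R. W. 1981. Nonlinear systems and nonlinear estimation theory. Mathematisch Centrum report BW 139/81.
- Chen, G.; et al. 2024. CaRiNG: Learning temporal causal representation under non-invertible generation process. *ICML*.
- González Laiz, R.; Schmidt, T.; and Schneider, S. 2024. Self-supervised contrastive learning performs non-linear system identification. arXiv:2410.14673.
- Grabowski, J.; and Poncin, N. 2004. Automorphisms of quantum and classical Poisson algebras. *Compos. Math.* 140.
- Hasan, A.; Pereira, J. M.; Farsiu, S.; and Tarokh, V. 2020. Identifying latent stochastic differential equations. arXiv:2007.06075.
- Hazewinkel, M.; Marcus, S. I.; and Sussmann, H. J. 1983. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems Control Lett.* 3.
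- Huang, Y. 2026. Your probabilistic JEPA is secretly a hidden Markov model. arXiv:2608.13621.
- Jurdjevic, V.; and Kupka, I. 1985. Polynomial control systems. *Math. Ann.* 272.
- Kalman, R. E. 1963. Mathematical description of linear dynamical systems. *J. SIAM Control* 1.
- Klindt, D.; LeCun, Y.; and Balestriero, R. 2026. When does LeJEPA learn a world model? arXiv:2605.26379.
- LeCun, Y. 2022. A path towards autonomous machine intelligence. OpenReview.
- Lindquist, A.; and Picci, G. 2015. *Linear Stochastic Systems*. Springer.
- Liu, Y.; Huang, Z.; and Shi, J. Q. 2026. I act therefore I am: When is JEPA's action-conditioning enough to learn causal mechanisms? arXiv:2609.31161.
- Maes, L.; et al. 2026. LeWorldModel. arXiv preprint.
- Mikulasch, F. A.; and Zenke, F. 2026a. Understanding self-supervised learning via latent distribution matching. arXiv:2605.03517.
- Mikulasch, F. A.; and Zenke, F. 2026b. Predictive self-supervised learning provably identifies stochastic signals under nuisance. arXiv:2609.37789.
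- Shapiro, H. S.; and Silverman, R. A. 1960. Alias-free sampling of random noise. *J. SIAM* 8.
- Sussmann, H. J. 1977. Existence and uniqueness of minimal realizations of nonlinear systems. *Math. Systems Theory* 10.
- Takens, F. 1981. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.
- Tolle, H. M.; Balsells-Rodas, C.; Wang, Y.; Mediano, P. A. M.; and Nejatbakhsh, A. 2026. Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113.
- Zhang, X.; Guan, Y.; Zhang, B.; Li, H.; Zhang, Y.-Q.; and Li, S. E. 2026. On the identifiability of controlled world models. arXiv:2607.22430.

## A Proof of Proposition 1

If $\nu(E)=0$, then $\mathbb EK(E\mid z_{t_1})=0$. Since $z_{t_1}$ has full support and $K(E\mid\cdot)$ is continuous, $K(E\mid\cdot)\equiv0$. Hence $K$ has a jointly measurable density $\kappa(x\mid z)$ with respect to $\nu$.

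The kernel $\hat K$ has mass one because $h$ maps $\nu$ to $\gamma$. It satisfies Assumption 1 because

$$\int\varphi\,d\hat K(\cdot\mid\hat z)=\int\mathbb E_\nu[\varphi\mid h=y]\,\hat\kappa(y\mid\hat z)\,\gamma(dy).$$

The policy depends only on the observed past, so

$$\frac{dP_\pi}{dP_0}=\rho:=\mathbb E\prod_j\kappa(x_j\mid z_{t_j}),\qquad \frac{d\hat P_\pi}{dP_0}=\hat\rho:=\mathbb E\prod_j\hat\kappa(h(x_j)\mid\hat z_{t_j}).$$

These expectations are over latent paths, with frames, actions and gaps held fixed. The product of the predictive densities is $\hat\rho\prod_j\gamma(y_j)$. The Gaussian constraint makes $-\mathbb E\sum_j\log\gamma(y_j)$ a constant $C_0$. Therefore

$$\mathcal L=C_0-\mathbb E\log\hat\rho=C_0-\mathrm{KL}(P_\pi\|P_0)+\mathrm{KL}(P_\pi\|\hat P_\pi).$$

The last term vanishes exactly when $\rho=\hat\rho$ holds $P_0$-almost everywhere. By Assumption 2, this means that the frame laws agree for almost every sequence of actions and gaps. The expectations $\mathbb E\prod_j\varphi_j(x_j)$ are continuous in that sequence, so this is equivalence.

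Finally, an atomless standard probability space is isomorphic to $(\mathbb R^p,\gamma)$ modulo null sets. Let $h$ be such an isomorphism, and use the true dynamics with the image of $K$ under $h$. Then $\hat M=M$. ∎

## B Proofs of Theorems 1 and 2

Write $f_a=f(\cdot,a)$, and let $Z_t^z$ be the solution started at $z$ under a constant action $a$. Put

$$P_t^au(z)=\mathbb Eu(Z_t^z),\qquad L_a=f_a\cdot\nabla+\tfrac12\Sigma:\nabla^2,\qquad \tau_bu=u(\cdot+b),\qquad\partial_b=b\cdot\nabla.$$

A function also denotes multiplication by it, and $\langle\mu,u\rangle=\int u\,d\mu$. Hats refer to $\hat M$. The law of the frames is determined by

$$\mathbb E\prod_j\varphi_j(x_j)=\langle\mu,\ k_{\varphi_0}P^{a_1}_{\delta_1}k_{\varphi_1}\cdots P^{a_n}_{\delta_n}k_{\varphi_n}\rangle.\tag{5}$$

Because the noise is additive, $Z^z$ solves an integral equation path by path. On bounded time intervals, Gronwall's inequality gives three facts that we use throughout:

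- $|Z_t^z|\le C(1+|z|+\max_{s\le t}|W_s|)$.
- Each $z$-derivative of $Z_t^z$ of positive order is bounded by a constant.
- $Z_t^z$ and these derivatives are continuous in the forcing path, for the supremum norm.

In particular $P_t^a$ preserves $C_b^\infty$, and $z_t$ is sub-Gaussian uniformly on bounded intervals.

**Lemma 1 (All gaps).** *For equivalent models, the quantities (5) agree for all $\delta_j\ge0$.*

*Proof.* As a function of one gap, (5) has the form $\langle\sigma,P_t^au\rangle$, where $u\in C_b^\infty$ and $\sigma$ is a signed measure with sub-Gaussian total variation. It suffices to prove that this is real analytic in $t>0$. We can then continue in one gap at a time, and reach zero gaps by continuity.

Choose coordinates with $\Sigma=I$, and let $H_s$ be the heat semigroup. Iterating Duhamel's formula gives the series

$$\sum_{n\ge0}s^n\int_{\theta_i\ge0,\ \sum\theta_i=1}H_{s\theta_0}(f_a\cdot\nabla H_{s\theta_1})\cdots(f_a\cdot\nabla H_{s\theta_n})u\;d\theta.\tag{6}$$

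For complex $s$ with $|\arg s|<\pi/4$, the kernels of $H_{s\theta}$ and $(|s|\theta)^{1/2}\nabla H_{s\theta}$ are bounded by a constant times the $\mathcal N(0,4|s|\theta I)$ density. Also $|f_a(z)|\le C(1+|z|)$, and $\int\prod_{i\ge1}\theta_i^{-1/2}d\theta=\pi^{n/2}/\Gamma(1+n/2)$. So the $n$th term at $z$ has modulus at most

$$\frac{C^{n+1}|s|^{n/2}}{\Gamma(1+n/2)}\;\mathbb E\Big(1+|z|+\max_{r\le4|s|}|W_r|\Big)^n.$$

We have $\sum_nx^n/\Gamma(1+n/2)\le2e^{x^2}$ for $x\ge0$. For small $|s|$ in the sector, (6) is therefore holomorphic in $s$ and bounded by $C'e^{C'|s||z|^2}$. For real $s$, the Duhamel remainder obeys the same termwise bound, since $\nabla P_r^au$ is bounded. Thus (6) equals $P_s^au$.

Fix $t_*>0$ and write $\langle\sigma,P^a_{t_*-\epsilon+s}u\rangle=\langle\sigma P^a_{t_*-\epsilon},P_s^au\rangle$. The measures $|\sigma|P_t^a$ with $t\le t_*$ are uniformly sub-Gaussian. For small $\epsilon$ the right side is therefore holomorphic near $s=\epsilon$. ∎

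**Paired operators.** Let $\mathcal F$ be the space of smooth complex functions whose derivatives of all orders grow at most polynomially. Say that $u_n\to u$ in $\mathcal F$ if each derivative converges pointwise under a polynomial bound independent of $n$. An *operator* is a linear map on $\mathcal F$ that preserves this convergence. Examples are $P_t^a$, $\tau_b$, and differential operators with coefficients in $\mathcal F$. Write $D_n\to D$ if $D_nu\to Du$ for every $u$.

Pairs $(D,\hat D)$ of operators for the two models form a complex algebra under componentwise operations. Call a pair *balanced* if

$$\langle\mu,D1\rangle=\langle\hat\mu,\hat D1\rangle.\tag{7}$$

A family $\mathcal P$ of pairs $(\psi,\hat\psi)$ of real $C_b^\infty$ functions is *matched* if, under every piecewise constant action signal, the processes $\psi(z_t)$ have the same joint finite-dimensional laws as the processes $\hat\psi(\hat z_t)$. Laws of bounded variables are determined by mixed moments. So $\mathcal P$ is matched exactly when all products of its elements and of the pairs $(P_t^a,\hat P_t^a)$ are balanced. By Lemma 1, the family $\mathcal P_0=\{(k_\varphi,\hat k_\varphi)\}$ is matched.

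For a matched $\mathcal P\supset\mathcal P_0$, let $\mathfrak A(\mathcal P)$ be the smallest algebra that contains these products and is closed under limits of sequences. Taking difference quotients shows that it contains $(L_a,\hat L_a)$.

**Lemma 2 (Limits).** *Every pair in $\mathfrak A(\mathcal P)$ is balanced.*

*Proof.* By Zorn's lemma, the products lie in a maximal algebra $\mathfrak M$ of balanced pairs. Suppose that pairs $\mathbf D_n\in\mathfrak M$ converge to $\mathbf D$. Every word $\mathbf E_0\mathbf D\mathbf E_1\cdots\mathbf D\mathbf E_r$ with $\mathbf E_i\in\mathfrak M$ is balanced, by induction on $r$: replace the first $\mathbf D$ by $\mathbf D_n$ and let $n\to\infty$. Maximality gives $\mathbf D\in\mathfrak M$. Hence $\mathfrak A(\mathcal P)\subset\mathfrak M$. ∎

Define the subspace

$$\mathcal C=\{(b,\hat b):\ (\tau_{sb},\tau_{s\hat b})\in\mathfrak A(\mathcal P_0)\text{ for all }s\in\mathbb R\}.$$

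For $(b,\hat b)\in\mathcal C$, the pair $(\partial_b,\partial_{\hat b})$ also lies in $\mathfrak A(\mathcal P_0)$.

**Lemma 3 (Translations).** *If $M$ is controllable, then $\mathcal C$ projects onto $\mathbb R^d$.*

*Proof.* Fix $(b,\hat b)\in\mathcal C$ and an action $a$. The vectors $R^{-1}(f(Rb,Ra),\hat f(R\hat b,Ra))$ are bounded as $R\to\infty$. Let $(w,\hat w)$ be a subsequential limit. We show that $(w,\hat w)\in\mathcal C$. The projection of $\mathcal C$ is then asymptotically invariant, which proves the lemma.

For $s\ge0$ we have $\tau_{Rb}P^{Ra}_{s/R}\tau_{-Rb}u(z)=\mathbb Eu(\zeta_{s/R})$, where

$$\zeta_t=z+tf(Rb,Ra)+\int_0^t\big[f(\zeta_r+Rb,Ra)-f(Rb,Ra)\big]dr+\Sigma^{1/2}W_t.$$

The bracket is $O(|\zeta_r|)$ and has bounded derivatives, uniformly in $R$. By Gronwall's inequality, these operators converge to $\tau_{sw}$ along the subsequence. The same holds for $\hat M$. Thus $(\tau_{sw},\tau_{s\hat w})\in\mathfrak A(\mathcal P_0)$ for $s\ge0$.

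To obtain negative $s$, let $P_t^{(c)}$ be the semigroup with drift $f(\cdot,0)+cw$, and define $\hat P_t^{(c)}$ likewise with $\hat w$. For $c\ge0$ we have $P_t^{(c)}=\lim_n(\tau_{ctw/n}P^0_{t/n})^n$, by continuity in the forcing path. So $(P_t^{(c)},\hat P_t^{(c)})\in\mathfrak A(\mathcal P_0)$ for $c\ge0$. For every real $c$, the Cameron–Martin formula gives

$$P_t^{(c)}u(z)=\mathbb E\Big[u(Z_t^z)\,e^{c\beta\cdot W_t-c^2|\beta|^2t/2}\Big],\qquad\beta=\Sigma^{-1/2}w,$$

where $Z$ uses action $0$. The weight does not depend on $z$, so this is a power series in $c$ that converges in $\mathcal F$ for all $c$. The paired coefficients are limits of forward difference quotients at $c=0$, so they lie in $\mathfrak A(\mathcal P_0)$. Hence so does $(P_t^{(c)},\hat P_t^{(c)})$ for every real $c$. Finally, $P_t^{(s/t)}\to\tau_{sw}$ as $t\downarrow0$, and likewise for $\hat M$. ∎

Call a first component $D$ of $\mathfrak A(\mathcal P)$ *null* if $\langle\mu,D'DD''1\rangle=0$ for all first components $D',D''$. The null operators form a two-sided ideal. By (7), $D$ is null whenever $(D,0)\in\mathfrak A(\mathcal P)$.

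**Lemma 4 (Null operators).** *Suppose that $M$ is observable and $\mathcal C$ projects onto $\mathbb R^d$. A null operator $D=g\cdot\nabla+\chi$ with real coefficients is zero. The same holds with the two models exchanged.*

*Proof.* All translations and constant derivatives are first components. Hence so is $X_a=L_a-\frac12\Sigma:\nabla^2=f_a\cdot\nabla$.

Let $\mathcal O$ be the set of real functions that are first components. It contains the $k_\varphi$. It is invariant under translations, and under $X_a$ because $[X_a,\psi]=X_a\psi$. Let $N=\{v:\partial_v\psi\equiv0\text{ for all }\psi\in\mathcal O\}$. By translation invariance, $v\in N$ as soon as $v\cdot\nabla\psi(z)=0$ for all $\psi\in\mathcal O$ at a single point $z$. For $v\in N$,

$$0=\partial_v(X_a\psi)=(Df_a\,v)\cdot\nabla\psi.$$

So $N$ is invisible, and therefore $N=\{0\}$.

A real null function $\chi'$ vanishes, since $\langle\mu,\tau_b(\chi'^2)\rangle=0$ for all $b$. Applying this to $[D,\psi]=g\cdot\nabla\psi$ for each $\psi\in\mathcal O$ gives $g(z)\in N$ for every $z$. Thus $g=0$, and then $\chi=0$. ∎

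**Lemma 5 (Common coordinates).** *Let $M$ be controllable and observable, and let $\hat M$ be equivalent to it. Then $\hat d\ge d$. If $\hat d=d$, then $\hat M$ is observable. In that case, let $\mathcal P\supset\mathcal P_0$ be a maximal matched family. After an affine change of the coordinates of $\hat M$, we have $\mathcal C=\{(b,b):b\in\mathbb R^d\}$ and, for some closed subgroup $\Lambda\subset\mathbb R^d$,*

$$\mathcal P=\{(\psi,\psi):\ \psi\in C_b^\infty\text{ is real and }\Lambda\text{-periodic}\}.\tag{8}$$

*Proof.* If $(b,0)\in\mathcal C$, then $\partial_b$ is null, so $b=0$ by Lemmas 3 and 4. Thus $\mathcal C$ projects injectively into $\mathbb R^{\hat d}$ and onto $\mathbb R^d$, which gives $\hat d\ge d$. If $\hat d=d$, then $\mathcal C$ is the graph of a linear isomorphism. We choose coordinates in which this is the identity.

Let $\hat N$ be invisible for $\hat M$. The operators $\hat P_t^a$ and $\hat k_\varphi$ preserve the functions that are constant along $\hat N$. So does every second component of $\mathfrak A(\mathcal P_0)$. For $v\in\hat N$, (7) then gives

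$$\langle\mu,D'\partial_vD''1\rangle=\langle\hat\mu,\hat D'\partial_v\hat D''1\rangle=0.$$

Lemma 4 gives $v=0$, so $\hat M$ is observable.

A maximal matched family exists by Zorn's lemma. By Lemma 2, it contains every pair of real $C_b^\infty$ functions in $\mathfrak A(\mathcal P)$. In particular it is translation invariant. Let $\Lambda$ be the group of common periods of its first components. By the Lindelöf property, there is a countable subfamily $(\Psi,\hat\Psi)$ such that $\Psi(z)=\Psi(z')$ if and only if $z-z'\in\Lambda$.

The random continuous functions $\Psi(z_0+\cdot)$ and $\hat\Psi(\hat z_0+\cdot)$ have the same law in $C(\mathbb R^d,\mathbb R^{\mathbb N})$. The first lies in the set of translates of $\Psi$, which is $\sigma$-compact and hence Borel. So $\hat\Psi$ is a translate of $\Psi$, and we shift $\hat z$ to make $\hat\Psi=\Psi$.

Adjoin any $(\psi,\hat\psi)\in\mathcal P$ to the subfamily and repeat the argument. It gives $(\Psi,\hat\psi)=(\Psi,\psi)(\cdot+\lambda)$ for some $\lambda$. Then $\lambda\in\Lambda$, so $\hat\psi=\psi$.

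Conversely, $\Psi$ is a continuous injection on the $\sigma$-compact space $\mathbb R^d/\Lambda$. Every real $\Lambda$-periodic $\psi\in C_b^\infty$ is therefore a Borel function of $\Psi$. Adjoining $(\psi,\psi)$ keeps the family matched, so this pair lies in $\mathcal P$. ∎

**Proof of Theorems 1 and 2.** Lemma 5 gives $\hat d\ge d$. If $\hat M$ is controllable, replace it by its reduced model. Lemma 5, applied in both directions, shows that this model has dimension $d$. We may therefore assume $\hat d=d$ and use the coordinates of Lemma 5. Lemma 4 now applies to both models.

Write $\mathfrak A=\mathfrak A(\mathcal P)$, $\Gamma=\Lambda^*$, $e_\eta=e^{i\eta\cdot z}$ and $\Xi=\hat\Sigma-\Sigma$. We use the duality $G^{**}=\overline G$ for subgroups of $\mathbb R^d$. It gives $\Gamma^\perp\subset\Gamma^*=\Lambda$. The algebra $\mathfrak A$ contains $(e_\eta,e_\eta)$ for $\eta\in\Gamma$. It also contains

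$$(X_a,\hat X_a)=\big(f_a\cdot\nabla,\ \hat f_a\cdot\nabla+\tfrac12\Xi:\nabla^2\big).$$

Let $Y$ be the subspace of all $\ell\in\mathbb R^d$ for which there are $c(\ell)\in\mathbb R$ and $v(\ell)\in\mathbb R^d$ with

$$(U_\ell,\hat U_\ell):=\big(\ell\cdot z,\ \ell\cdot z+c(\ell)+\partial_{v(\ell)}\big)\in\mathfrak A.$$

By Lemma 4, $c(\ell)$ and $v(\ell)$ are unique, and hence linear in $\ell$.

*Step 1: the directions $v(\ell)$ are hidden and linear.* The operator $U_\ell$ commutes with $U_{\ell'}$ and with $e_\eta$. By Lemma 4 the corresponding commutators for $\hat M$ vanish, so

$$v(\ell)\cdot\ell'=v(\ell')\cdot\ell,\qquad v(\ell)\cdot\eta=0\qquad(\ell,\ell'\in Y,\ \eta\in\Gamma).\tag{9}$$

Commuting $(\partial_j,\partial_j)$ with $(X_a,\hat X_a)$ gives $(\partial_jf_a\cdot\nabla,\ g\cdot\nabla)\in\mathfrak A$, where $g=\partial_j\hat f_a$. Commute $(U_\ell,\hat U_\ell)$ with this pair twice. With $v=v(\ell)$, the result is

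$$\big(0,\ (\partial_v^2g)\cdot\nabla-2\,\ell\cdot\partial_vg\big).$$

Lemma 4 gives $\partial_v^2g=0$. Since $g$ is bounded, $\partial_vg=0$. This holds for each $j$, so $D\hat f(z,a)v$ does not depend on $z$. It does not depend on $a$ either, because $\hat f_a-\hat f_{a'}$ is bounded.

*Step 2: propagation through the drift.* For $\ell\in Y$, take the commutator of $(X_a,\hat X_a)$ with $(U_\ell,\hat U_\ell)$. For $\ell\in\Gamma$, form $(e_{-\ell}X_ae_\ell-e_\ell X_ae_{-\ell})/2i$ and its counterpart for $\hat M$. In both cases we obtain

$$\big(\ell\cdot f_a,\ \ell\cdot\hat f_a+\partial_w\big)\in\mathfrak A,\qquad w=\Xi\ell-D\hat f\,v,\tag{10}$$

where $v=v(\ell)$ in the first case and $v=0$ in the second. By Step 1, $w$ is a constant vector.

Commuting with $(\partial_j,\partial_j)$ gives the pair of $C_b^\infty$ functions $(\ell\cdot\partial_jf_a,\ \ell\cdot\partial_j\hat f_a)$, which must lie in $\mathcal P$. By (8), $\ell\cdot f_a$ and $\ell\cdot\hat f_a$ have the same gradient, and this gradient is $\Lambda$-periodic.

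For $\lambda\in\Lambda$, the increment $\ell\cdot f_a(z+\lambda)-\ell\cdot f_a(z)$ is thus independent of $z$. It is a continuous additive function on the closed subgroup $\Lambda$, so it extends to a linear form on $\mathbb R^d$. Hence

$$\ell\cdot f_a(z)=\ell^+\cdot z+\chi(z),\qquad\chi\text{ is }\Lambda\text{-periodic},\tag{11}$$

where $\ell^+$ and $\chi$ may depend on $a$. Since $\Gamma^\perp\subset\Lambda$, the gradient $\nabla\chi$ takes values in $\operatorname{span}\Gamma$.

The functions $R\sin(\chi/R)$ are $\Lambda$-periodic, lie in $C_b^\infty$, and converge to $\chi$ in $\mathcal F$. So $(\chi,\chi)\in\mathfrak A$. Subtracting this pair from (10) shows that

$$\ell^+\in Y,\qquad v(\ell^+)=w,\qquad c(\ell^+)=\ell\cdot(\hat f_a-f_a).\tag{12}$$

*Step 3: every coordinate is reached.* Let $N=(Y\cup\Gamma)^\perp$. Then $N\subset\Lambda$, so $K$ is constant along $N$. For $u\in N$ and $\ell\in Y\cup\Gamma$, (11) and (12) give

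$$\ell\cdot Df_a\,u=\ell^+\cdot u+\nabla\chi\cdot u=0.$$

So $N$ is invisible, and observability gives $Y+\operatorname{span}\Gamma=\mathbb R^d$. By Step 2, it follows that $D\hat f=Df$.

*Step 4: construction of $Q$.* Let $\ell\in Y\cap\operatorname{span}\Gamma$. By (9), $v(\ell)$ is orthogonal to both $\Gamma$ and $Y$, so $v(\ell)=0$. Thus $(\ell\cdot z,\ \ell\cdot z+c(\ell))\in\mathfrak A$.

By (7), these two functions of the state, together with those in $\mathcal P$, have the same mixed moments at all times. Sub-Gaussian laws are determined by their moments. For each real $s$, the pair $(\sin(s\,\ell\cdot z),\ \sin(s\,\ell\cdot z+s\,c(\ell)))$ can therefore be adjoined to $\mathcal P$. Maximality and (8) force $c(\ell)=0$.

Consequently $v$ and $c$ extend to linear maps on $\mathbb R^d$ that vanish on $\Gamma$. Write $v(\ell)=-Q\ell$ and $c(\ell)=\ell\cdot c_0$. Then $c_0\in\Gamma^\perp$. By (9), $Q$ is symmetric and has range in $\Gamma^\perp\subset\Lambda$. Together with Step 1, this puts the range of $Q$ in $S$.

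By (11), $Df_a^\top\ell-\ell^+\in\operatorname{span}\Gamma$. The identities in (12) therefore read

$$-Q\,Df_a^\top\ell=\Xi\ell+Df_a\,Q\ell,\qquad \ell\cdot Df_a\,c_0=\ell\cdot(\hat f_a-f_a),$$

at every $z$ and for a spanning set of vectors $\ell$. The first is (2). In the second, the right side is constant in $z$, so $\hat f_a=f_a(\cdot+c_0)$.

Use $\hat z+c_0$ as the new coordinate of $\hat M$. Since $c_0\in\Lambda$, (8) is unchanged, and it gives $\hat K=K$. We now have $\hat f=f$, which completes (1), and $\hat U_\ell=\ell\cdot z-\partial_{Q\ell}$.

*Step 5: beliefs.* Let $(D,\hat D)$ be the pair of operator products in (5). For $\eta\in\Gamma$ and $\ell\in Y$, apply (7) to $(De_\eta U_\ell^r,\ \hat De_\eta\hat U_\ell^r)$, multiply by $i^r/r!$, and sum over $r\ge0$. We have

$$\sum_r\frac{s^r}{r!}\hat U_\ell^r1=\exp\big(s\,\ell\cdot z-s^2\ell^\top Q\ell/2\big).$$

At $s=i$, the sum of the moduli is at most $\exp(|\ell\cdot z|+|\ell^\top Q\ell|/2)$. So the sum commutes with the expectations. Since $Q\eta=0$, we obtain for $\theta=\eta+\ell$

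$$\mathbb E\Big[e^{i\theta\cdot\hat z_{t_n}}\prod_j\varphi_j(x_j)\Big]=e^{-\theta^\top Q\theta/2}\;\mathbb E\Big[e^{i\theta\cdot z_{t_n}}\prod_j\varphi_j(x_j)\Big].\tag{13}$$

By continuity, (13) holds on the closure of $\Gamma+Y$, which equals $(\Lambda\cap Y^\perp)^*$. Every $\lambda\in\Lambda\cap Y^\perp$ is a period of $K$ by (8), and a period of $f$ by (11) and (12). Hence $\Lambda\cap Y^\perp\subset\Pi$, and (13) holds on $\Pi^*$.

The frames have the same law in both models, so (13) gives (4). Taking $n=0$ and $\varphi_0=1$ gives (3). ∎

## C Proofs of Theorem 3 and Corollary 1

For a symmetric $Q'$ with range in $S$, put $\Sigma(Q')=\Sigma-AQ'-(AQ')^\top$. Fix the actions, gaps and test functions in (5). When $\Sigma(Q')$ is positive definite, let $u_{Q'}$ be the function integrated against $\mu$ in (5), computed with this noise covariance. It is bounded and $\Pi$-periodic. For $R\succeq0$, let $G_Ru(z)=\mathbb Eu(z+\xi)$ with $\xi\sim\gamma_R=\mathcal N(0,R)$.

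**Lemma 6 (Smoothing along $S$).** *Let $R\succeq0$ have range in $S$. If $\Sigma(Q')$ and $\Sigma(Q'+R)$ are positive definite, then $u_{Q'}=G_Ru_{Q'+R}$.*

*Proof.* Since $\xi\in S$, the operator $G_R$ commutes with every $k_\varphi$, and $f_a(z+\xi)=f_a(z)+A\xi$. Gaussian integration by parts gives

$$G_R(f_a\cdot\nabla u)=f_a\cdot\nabla G_Ru+(AR):\nabla^2G_Ru.$$

Let $L',L''$ be the generators with covariances $\Sigma(Q')$ and $\Sigma(Q'+R)$, and let $P',P''$ be their semigroups. The display says that $G_RL''=L'G_R$. So $G_RP_t''u$ solves the backward equation of $L'$, and Itô's formula gives $G_RP_t''u=P_t'G_Ru$. Now move $G_R$ through the product in (5) and use $G_R1=1$. ∎

**Proof of Theorem 3.** By (1) and (2), $\Phi(\hat z_t)$ is the state of a model $(f,\Sigma(Q),K,\mu')$ that generates the same frames as $\hat M$. Write $Q=Q_+-Q_-$, where $Q_\pm\succeq0$ have range in $S$.

The matrices $\Sigma(sQ)$ with $0\le s\le1$ are uniformly positive definite, by convexity. For large $r$, so are the matrices $\Sigma(jQ/r+Q_+/r)$ with $0\le j<r$. Note that $jQ/r+Q_+/r=(j+1)Q/r+Q_-/r$. Two applications of Lemma 6 give

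$$G_{Q_-/r}\,u_{jQ/r}=G_{Q_+/r}\,u_{(j+1)Q/r}.$$

Chaining these identities yields $G_{Q_-}u_0=G_{Q_+}u_Q$. Call this $\Pi$-periodic function $\bar u$.

By (3), the measures $\mu'*\gamma_{Q_-}$ and $\mu*\gamma_{Q_+}$ have the same image on $\mathbb R^d/\Pi$. Put $F(b)=\langle\mu,\tau_bu_0\rangle$ and $F'(b)=\langle\mu',\tau_bu_Q\rangle$. Then

$$G_{Q_++Q_-}F'(b)=\langle\mu'*\gamma_{Q_-},\tau_b\bar u\rangle=\langle\mu*\gamma_{Q_+},\tau_b\bar u\rangle=G_{Q_++Q_-}F(b).$$

Gaussian convolution is injective on bounded continuous functions, because its Fourier multiplier is smooth and has no zeros. Hence $F'(0)=F(0)$, which is the equality of (5) for the two models. ∎

**Proof of Corollary 1.** If $S=\{0\}$, then $Q=0$ in Theorem 1.

Otherwise take $0\ne v\in S$ and $Q=\epsilon vv^\top$ with $\epsilon>0$ small. By Theorem 3, the model $(f,\Sigma(Q),K,\mu*\gamma_Q)$ is equivalent to $M$. We have $\Sigma(Q)\ne\Sigma$, since otherwise $Av=0$ and $\mathbb Rv$ would be invisible.

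Suppose that an affine map $z\mapsto Tz+c$ carries this model to $M$, so that $Tf(z,a)=f(Tz+c,a)$. For $u\in\ker(T-I)$,

$$(T-I)f(Ru,Ra)=f(Ru+c,Ra)-f(Ru,Ra)=O(1).$$

Thus $\ker(T-I)$ is asymptotically invariant, and controllability gives $T=I$. This contradicts $\Sigma(Q)\ne\Sigma$. ∎
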